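\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ECE}{\ell_p\textnormal{-ECE}}
\newcommand{\ebd}{\varepsilon_n^{\mathrm{bd}}}
\newcommand{\eall}{\varepsilon_n^{\mathrm{all}}}

\title{Optimal tests for calibration beyond the $\ell_2$ calibration error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier may report reliable probabilities on most inputs and badly wrong ones on a few. The $\ell_p$-Expected Calibration Error (ECE) with a large $p$ is sensitive to such failures, but the minimax theory of calibration testing stops at $p=2$. For $d+1$ classes, $s$-H\"older mis-calibration curves and $p\le 2$, Lee, Huang, Hassani and Dobriban showed that their test T-Cal attains the optimal rate $n^{-2s/(4s+d)}$ when the density of the predictions is bounded above and below. They left $p>2$ open.

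We find the minimax rate in their setting, up to constants, for all $s$, $d$ and $1\le p\le\infty$. The rate $n^{-2s/(4s+d)}$ persists for all $p<p_*=2+d/(2s)$, acquires a logarithm at $p_*$, and is polynomially slower afterwards. We then drop the assumption on the predictions. For $s\ge d/4$ and $p\ne p_*$, the rate becomes $n^{-1/\max(p,p_*)}$. A single test, which knows neither $s$ nor $p$, attains it up to an unavoidable iterated logarithm when $p<p_*$, and with no loss when $p>p_*$. For $s<d/4$ and $s\le1$, the rate has two transitions in $p$, which we locate.
\end{abstract}

\section{Introduction}

Predicted probabilities are used to make decisions, so it matters whether they can be taken at face value. Consider a classifier $f$ that maps features $X$ to a probability vector $Z=f(X)$ over $K$ classes, and let $Y$ be the one-hot label. The classifier is \emph{calibrated} if $\E[Y\mid Z]=Z$. Its $\ell_p$-ECE is the $L^p$ norm of the \emph{mis-calibration curve} $\E[Y\mid Z]-Z$. With $p=1$, this is an average error. As $p$ grows, it puts more weight on large errors that affect few predictions, which are often the ones of concern in medicine or in autonomous systems.

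How large must the ECE be before it can be detected from $n$ observations? Write $d=K-1$. The main theorem of Lee, Huang, Hassani and Dobriban \cite{tcal} states that their test, T-Cal, detects an $\ell_p$-ECE of order $n^{-2s/(4s+d)}$ when the curve is $s$-H\"older, and they prove a matching lower bound. The theorem requires that $p\le2$, that $Z$ has a density bounded above and below, and that $s$ is known. The extension to $p>2$ is posed as an open problem in their conclusion.

For $p\le 2$, a large $\ell_p$-ECE forces a large $\ell_2$-ECE, so one quadratic statistic suffices. This fails for $p>2$. A bump of width $w$ and height $w^s$ has $\ell_2$-ECE of order $w^{s+d/2}$, but $\ell_p$-ECE of the larger order $w^{s+d/p}$. The density assumption is also restrictive, since the outputs of accurate classifiers cluster near the vertices of the simplex.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
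\begin{tabular}{llll}
\toprule
Law of $Z$ & Smoothness & Range of $p$ & Minimax rate\\
\midrule
bounded density & $s>0$ & $p<p_*$ & $n^{-2s/(4s+d)}$\\
 & & $p=p_*$ & $(n/\sqrt{\log n})^{-2s/(4s+d)}$\\
 & & $p_*<p<\infty$ & $n^{-(s+d/(2p))/(2s+d)}$\\
 & & $p=\infty$ & $(n/\log n)^{-s/(2s+d)}$\\
\midrule
arbitrary & $s\ge d/4$ & $p<p_*$ & $n^{-2s/(4s+d)}$\\
 & & $p>p_*$ & $n^{-1/p}$\\
\midrule
arbitrary & $s<d/4$, $s\le1$ & $p<p_1$ & $n^{-3s/(4s+2d)}$\\
 & & $p_1<p<p_2$ & $n^{-(s/d)(1-1/p)-1/(4p)}$\\
 & & $p>p_2$ & $n^{-1/p}$\\
\bottomrule
\end{tabular}
\caption{The smallest detectable $\ell_p$-ECE, up to constants. Here $p_*=2+\frac d{2s}$, $p_1=1+\frac d{2s}$ and $p_2=1+\frac{3d}{4s}$. The result of \cite{tcal} is the part $p\le2$ of the first row.}
\label{tab}
\end{table}

Our contributions, summarized in Table \ref{tab}, are as follows.
\begin{itemize}
\item We solve the problem for $p>2$ in the setting of \cite{tcal}, for every smoothness and number of classes, including the logarithmic factors (Theorem \ref{thm:bd}).

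\item We give a test whose power guarantee holds for every law of $Z$ (Theorem \ref{thm:all}). It is optimal for $s\ge d/4$ and all $p\neq p_*$. For $s<d/4$ and $s\le 1$, a different test is optimal for all $p\notin\{p_1,p_2\}$ (Theorem \ref{thm:rough}).

\item We give a version that needs no knowledge of $s$ or $p$ (Theorem \ref{thm:ad}). For $s\ge d/4$ and $p<p_*$, it replaces $n$ by $n/\sqrt{\log\log n}$, which is optimal. The two adaptive tests of \cite{tcal} replace $n$ by $n/\sqrt{\log n}$ and $n/\log\log n$, and need $p\le2$ and a bounded density.

\item We prove the matching lower bounds (Theorem \ref{thm:lower}). In particular, for every $s$, $d$ and $p\neq p_*$, the density assumption can be dropped without changing the rate if and only if $s\ge d/4$ and $p<p_*$.

\item The main new device in the proofs handles $s>1$ under an arbitrary law of $Z$. A few badly calibrated points may share a bin with many others, and both the bin average and a local polynomial fit can miss them. We order the points of each bin, without looking at the labels, so that wherever \emph{any} low-degree polynomial is large on many points, it is large on many of the first points. We then test on initial segments of this order.
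\end{itemize}

Two questions about arbitrary laws of $Z$ are not settled here. Our bounds do not match when $1<s<d/4$ and $p\le d/s$, a range that is empty for $K\le5$. At the transition values of $p$ they match only up to logarithms, unless $d/4<s\le1$.

\subsection{Related Works}

\paragraph{Hypothesis Testing for Calibration.}
The closest work is \cite{tcal}, whose formulation we follow and which surveys the earlier literature. Sun et al.\ \cite{sun} derive confidence intervals for the $\ell_2$-ECE from a variant of the T-Cal statistic. Chatterjee and Barber \cite{rank} give a rank-based test that is valid in finite samples and consistent. Hu et al.\ \cite{hu} test a weaker distance to calibration, Berta et al.\ \cite{vece} estimate $L_p$ calibration errors, and Kipnis \cite{kipnis} discusses sharp constants for binned tests of predictive distributions. We know of no minimax rates for testing the $\ell_p$-ECE with $p>2$.

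\paragraph{Nonparametric Hypothesis Testing.}
Testing with $L^p$ separation goes back to Ingster \cite{ingster}. Ingster and Suslina \cite{is} study Besov bodies with general pairs of norms in the Gaussian sequence model. The split into dense and sparse regimes, and the three-point priors that we use, come from this theory, and the non-critical rates of Theorem \ref{thm:bd} are counterparts of Gaussian ones. The familiar univariate exponent $s/(2s+1-1/p)$ is not the answer here. It arises from tall sparse bumps, which are allowed when smoothness is measured in $L^p$, and our exponent is strictly larger for $2<p<\infty$. Spokoiny \cite{spok} found the iterated logarithmic cost of adaptation. Unbiased estimation of even powers is used for $L^p$ norms in \cite{lns}.

\paragraph{Distribution Testing and Linear Algebra.}
Section \ref{sec:rough} uses the flattening idea of Diakonikolas and Kane \cite{dk}, applied at many scales at once. The matching lower bound adapts the heavy and light bins from closeness testing \cite{cdvv,dk}. The exponent $3s/(4s+2d)$ is the one that the sample complexity of closeness testing suggests for $p=1$; our concern is how the rate changes for $p>2$. The ordering of points iterates the barycentric spanners of Awerbuch and Kleinberg \cite{ak}, and we combine it with a reweighting lemma of Cohen et al.\ \cite{cohen}.

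\subsection{Notations}
We write $a\wedge b=\min(a,b)$. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the fixed parameters $(p,s,L,K,\alpha,\beta)$, and on $(\nu_l,\nu_u)$ when Assumption \ref{as} is in force. They never depend on $n$ or on the distribution. Statements about power and rates are for all sufficiently large $n$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{op}}$.

\section{Definitions and Setup}

We observe i.i.d.\ pairs $(Z_i,Y_i)\sim P$, $1\le i\le n$, and write $\mu$ for the law of $Z$. Dropping the last coordinate identifies the probability simplex with $\Delta=\{x\in[0,1]^d:\sum_i x_i\le1\}$. Let $\nu$ be the uniform distribution on $\Delta$, and $\|\cdot\|_p$ the norm of $L^p(\mu)$. Put $\res(z)=\E[Y\mid Z=z]-z\in[-1,1]^K$ and
\[
\ECE=\Big(\sum_{k=1}^K\|\res_k\|_p^p\Big)^{1/p},
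\]
with $\max_k\|\res_k\|_\infty$ for $p=\infty$. We call $P$ \emph{$s$-H\"older} if, on $\Delta$, the partial derivatives of order $\lceil s\rceil-1$ of each $\res_k$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. The density condition of \cite{tcal} is the following.

\begin{assumption}[Bounded density]\label{as}
We have $0<\nu_l\le d\mu/d\nu\le\nu_u$.
\end{assumption}

\paragraph{Goal.}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every calibrated $P$, whatever $\mu$ is. Let $\eall(p,s)$ be the infimum of those $\varepsilon$ for which some level $\alpha$ test has power at least $1-\beta$ against every $s$-H\"older $P$ with $\ECE\ge\varepsilon$. Define $\ebd(p,s)$ in the same way, using only alternatives that obey Assumption \ref{as}. Clearly $\ebd\le\eall$. Throughout,
\[
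p_*=2+\frac d{2s},\qquad\text{so that}\qquad n^{-1/p_*}=n^{-2s/(4s+d)}.
\]

\paragraph{Reduction to One Class.}
We describe each test for one class $k$, in terms of
\[
R_i=[Y_i-Z_i]_k\in[-1,1],\qquad r=\res_k,\qquad \E[R_i\mid Z_i]=r(Z_i).
\]
It is understood that the test is run on each class at level $\alpha/K$, and rejects if any run does. Some class has $\|r\|_p\ge\ECE/K$, so this affects only constants.

\paragraph{Bins and Level Sets.}
Let $\cB_j$ be the partition of $\Delta$ by the dyadic cubes of side $2^{-j}$. It has at most $N_j=2^{jd}$ bins. Write $x\sim_jy$ if $x$ and $y$ share a bin of $\cB_j$. By Taylor's theorem, each $B\in\cB_j$ has a polynomial $Q_B$ of degree at most $\lceil s\rceil-1$ with
\begin{equation}\label{taylor}
\sup_B|r-Q_B|\le\delta_j:=C_02^{-js}.
\end{equation}
For a sufficiently large constant $A\ge1$, used only in the analysis, set
\[
a_j=A2^{-js},\qquad h_j=\mu(|r|>a_j).
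\]
Splitting the range of $|r|$ at the points $a_j$ gives, for $p<\infty$ and $0\le j_1\le J$,
\begin{equation}\label{cake}
\|r\|_p^p\le a_J^p+2^{sp}\sum_{j=j_1}^Ja_j^ph_j+\int_{|r|>a_{j_1}}|r|^p\,d\mu.
\end{equation}
The last term is zero if $j_1=0$. All our tests look for the set $\{|r|>a_j\}$ with the bins $\cB_j$, so larger errors are sought with coarser bins.

\section{Multi-scale Calibration Tests}

\subsection{Predictions with a Bounded Density}\label{sec:bd}

Let $G(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is a bounded map into a Euclidean space. The \emph{kernel test} on $m\ge2$ observations rejects if
\begin{equation}\label{ktest}
\sum_{i\ne i'}R_iR_{i'}G(Z_i,Z_{i'})>\Big(\frac2\alpha\sum_{i\ne i'}G(Z_i,Z_{i'})^2\Big)^{1/2}.
\end{equation}
Omitting the diagonal debiases the statistic, as in T-Cal.

\begin{lemma}[Kernel test]\label{lem:kernel}
The test \eqref{ktest} has level $\alpha$. For independent $Z,Z'\sim\mu$, let
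\[
S=\E[r(Z)r(Z')G(Z,Z')],\qquad F^2=\E[G(Z,Z')^2].
\]
There is $C=C(\alpha,\beta)$ such that the power is at least $1-\beta$ if $S>0$ and $mS\ge CF$.
\end{lemma}

Let $J_*$, $j_*$ and $j_\infty$ be the largest integers satisfying
\[
2^{J_*(2s+d/2)}\le n,\qquad 2^{j_*(2s+d)}\le n,\qquad 2^{j_\infty(2s+d)}\le n/\log n.
\]
The test $\xi_n^{\mathrm{bd}}$ is defined in three cases.

If $p\le p_*$, it is the kernel test with $j_1=0$ and
\begin{equation}\label{Gbd}
G(x,y)=\sum_{j=j_1}^{J_*}2^{-js(p-2)}N_j\,1\{x\sim_jy\}.
\end{equation}

If $p_*<p<\infty$, it combines two tests, each run at half the level. One is the kernel test \eqref{Gbd} with $j_1=j_*$. For the other, let $q$ be the smallest even integer with $q\ge p$, and take $q$ disjoint blocks of $\lfloor n/q\rfloor$ observations. Let $I_{B,l}$ be the set of indices in block $l$ with $Z_i\in B$. The \emph{product test} at level $\alpha$ rejects if
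\begin{equation}\label{ptest}
\sum_{B\in\cB_{j_*}}\prod_{l=1}^q\sum_{i\in I_{B,l}}R_i>\Big(\frac1\alpha\sum_{B\in\cB_{j_*}}\prod_{l=1}^q|I_{B,l}|\Big)^{1/2}.
\end{equation}

If $p=\infty$, it rejects if $|\sum_{i:Z_i\in B}R_i|>\sqrt{2n_B\log(2N_{j_\infty}/\alpha)}$ for some $B\in\cB_{j_\infty}$, where $n_B$ is the number of observations in $B$.

\begin{theorem}[Calibration test for every $p$]\label{thm:bd}
Let $s>0$, $K\ge2$, $1\le p\le\infty$, and
\[
\phi_n=\begin{cases}
n^{-2s/(4s+d)},&p<p_*,\\
(n/\sqrt{\log n})^{-2s/(4s+d)},&p=p_*,\\
n^{-(s+d/(2p))/(2s+d)},&p_*<p<\infty,\\
(n/\log n)^{-s/(2s+d)},&p=\infty.
\end{cases}
\]
\begin{enumerate}
\item {\bf Level.} The test $\xi_n^{\mathrm{bd}}$ has level $\alpha$.
\item {\bf Power.} It has power at least $1-\beta$ against every $s$-H\"older $P$ that satisfies Assumption \ref{as} and $\ECE\ge C\phi_n$.
\end{enumerate}
\end{theorem}

Lemma \ref{lem:kernel} and Theorem \ref{thm:bd} are proved in Appendices \ref{app:kernel} and \ref{app:bd}. The weights in \eqref{Gbd} make the mean of the statistic dominate the sum in \eqref{cake}. Its noise comes from the finest scale if $p<p_*$ and from the coarsest if $p>p_*$. At $p_*$, about $\log n$ nearly uncorrelated scales contribute equally.

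\subsection{Arbitrarily Distributed Predictions}\label{sec:all}

For a general $\mu$ and $s>1$, bin averages can vanish although $|r|$ is much larger than $\delta_j$. Local polynomials do not repair this when $p>2$: the approximation error on the many points where $r$ is small can cancel the signal from the few where it is large. We therefore select points before fitting. We also need to limit their leverage, for which we use a known result.

\begin{lemma}[Cohen et al.\ {\cite[Lemma 1]{cohen}}]\label{lem:cohen}
For any matrix $V$ with $D$ columns and any $u>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $D/u$ of whose diagonal entries differ from one, such that the orthogonal projection onto the column space of $WV$ has all diagonal entries at most $u$.
\end{lemma}

\paragraph{The Layered Statistic.}
Fix a degree $g\ge0$, let $D=\binom{g+d}d$, and let $v_i\in\R^D$ list the monomials of degree at most $g$ at $Z_i$. Call a triple of nonnegative integers $(g,j,t)$ \emph{admissible} if $N_j\le n$ and $k:=2^t$ lies in $[4D,n]$. For such a triple, proceed as follows, making all choices by fixed measurable rules that use only $Z_1,\dots,Z_n$.
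\begin{enumerate}
\item \emph{Group.} Split the indices in each bin of $\cB_j$ into as few groups of size at most $\lceil n/N_j\rceil$ as possible. There are at most $2N_j$ groups in total.
\item \emph{Peel.} In each group, choose among the remaining vectors $v_i$ a basis of their span with the largest volume. Remove these at most $D$ indices and call them a \emph{layer}. Repeat, and keep the first $k$ layers, or all layers if there are fewer.
\item \emph{Reweight.} In each group, apply Lemma \ref{lem:cohen} with $u=2D/k$ to the rows $v_i$ that were kept. Call the weights $w_i$; at most $k/2$ of them differ from one. Set $w_i=0$ for indices that were not kept.
\item \emph{Project.} Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the vectors $(w_iQ(Z_i)1\{i\in I\})_{i\le n}$, where $I$ is a group and $Q$ has degree at most $g$. Define
\[
T_{g,j,t}=\sum_{i\ne i'}\Pi_{ii'}w_iw_{i'}R_iR_{i'}.
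\]
\end{enumerate}
Under calibration, the law of the labels given the predictions is known. Let $\xi_{g,j,t}(\alpha')$ reject when $T_{g,j,t}$ exceeds its conditional $(1-\alpha')$-quantile under this law. This test has level $\alpha'$.

\paragraph{Combining the Scales.}
The test $\xi_n^{\mathrm{ad}}$ rejects if, for some admissible triple, $\xi_{g,j,t}(\alpha')$ rejects with
\begin{equation}\label{lev1}
\alpha'=\frac{\alpha}{5(g+1)^2(j+1)^2(t+1)^2}.
\end{equation}
When $s$ is known, we spend more of the level near the finest useful scale. Let $\bar p=\max(p_*,d/s)$, which equals $p_*$ if $s\ge d/4$. Let $J$ be the largest integer with $2^{Js\bar p}\le n$, and let $t_j=\lfloor\log_2(n/N_j)\rfloor$. The test $\xi_n^{\mathrm{all}}$ rejects if $\xi_n^{\mathrm{ad}}$ rejects at level $\alpha/2$, or if some admissible $\xi_{g,j,t}(\alpha')$ with $g=\lceil s\rceil-1$ rejects with
\begin{equation}\label{lev2}
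\alpha'=\frac{\alpha}{12(1+|J-j|)^2(1+|t-t_j|)^2}.
\end{equation}

\begin{theorem}[Calibration test without a density assumption]\label{thm:all}
Let $s>0$, $K\ge2$ and $1\le p<\infty$.
\begin{enumerate}
\item {\bf Level.} The test $\xi_n^{\mathrm{all}}$ has level $\alpha$.
\item {\bf Power.} If $p\ne\bar p$, it has power at least $1-\beta$ against every $s$-H\"older $P$ with
\[
\ECE\ge Cn^{-1/\max(p,\bar p)}.
\]
If $p=\bar p$, the same holds with an extra factor $(\log n)^{3/p}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Adaptive test]\label{thm:ad}
The test $\xi_n^{\mathrm{ad}}$, which does not depend on $s$, $L$, $p$ or $\mu$, satisfies the following.
\begin{enumerate}
\item {\bf Level.} It has level $\alpha$.
\item {\bf Power.} For all $s>0$, it has power at least $1-\beta$ against every $s$-H\"older $P$ with
\[
\ECE\ge\begin{cases}C(n/\sqrt{\log\log n})^{-1/\bar p},&1\le p<\bar p,\\ Cn^{-1/p},&\bar p<p<\infty.\end{cases}
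\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:all}. The law $\mu$ may have atoms or be singular.

\subsection{Rough Mis-calibration Curves}\label{sec:rough}

When $s<d/4$, it pays to use bins that hold fewer than one badly calibrated point on average. The layered statistic does not exploit these. For $s\le1$, we return to the kernel test and discount crowded bins.

Let $m=\lfloor n/2\rfloor$, and let $\hat n_B$ count the points among $Z_1,\dots,Z_m$ that lie in $B$. The test $\xi_n^{\mathrm{ro}}$ is the kernel test on the next $m$ observations, with
\begin{equation}\label{Gro}
G(x,y)=\sum_{j=0}^J\lambda_j\sum_{B\in\cB_j}\frac{1\{x,y\in B\}}{1+\hat n_B}.
\end{equation}
If $s<d/4$, let $J$ be the largest integer with $2^J\le n^{3/(4s+2d)}$, and $\lambda_j=2^{-js(p-1)}N_j^{1/2}(N_j\wedge n)^{-1/4}$. If $s>d/4$, let $J=J_*$ and $\lambda_j=N_j^{-1/2}$. Define
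\[
\gamma=\min\Big\{\frac{3s}{4s+2d},\ \ \frac sd\Big(1-\frac1p\Big)+\frac1{4p},\ \ \frac1p\Big\},\qquad p_1=1+\frac d{2s},\qquad p_2=1+\frac{3d}{4s}.
\]
For $s<d/4$, the three terms attain the minimum on $p\le p_1$, $p_1\le p\le p_2$ and $p\ge p_2$, respectively.

\begin{theorem}[Calibration test for rough curves]\label{thm:rough}
Let $s\le1$, $s\neq d/4$ and $1\le p<\infty$.
\begin{enumerate}
\item {\bf Level.} The test $\xi_n^{\mathrm{ro}}$ has level $\alpha$.
\item {\bf Power.} It has power at least $1-\beta$ against every $s$-H\"older $P$ in each of these cases:
\begin{enumerate}
\item $s<d/4$ and $\ECE\ge Cn^{-\gamma}$, with an extra factor $(\log n)^{1/p}$ if $p\in\{p_1,p_2\}$;
\item $s>d/4$, $p=p_*$ and $\ECE\ge C\phi_n$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:rough}.

\section{Lower Bounds}

We now show that the rates in Table \ref{tab} cannot be improved. Every distribution in the proof has a density for $Z$, so the bounds also hold if one restricts to such distributions, as \cite{tcal} does.

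\begin{theorem}[Limits of detection]\label{thm:lower}
Let $s>0$, $K\ge2$ and $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] $\ebd(p,s)\gtrsim\phi_n$.
\item[(b)] $\eall(p,s)\gtrsim\max(\phi_n,n^{-1/p})$.
\item[(c)] If $s<d/4$, then $\eall(p,s)\gtrsim n^{-\gamma}$.
\item[(d)] Let $0<s_1<s_2$. For some $c>0$, no level $\alpha$ test has power at least $1-\beta$, simultaneously for all $s\in[s_1,s_2]$, against all $s$-H\"older $P$ with $\mu=\nu$ and $\ECE\ge c(n/\sqrt{\log\log n})^{-2s/(4s+d)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. For $p<p_*$, part (a) is the lower bound of \cite{tcal}.

\begin{remark}[When the density assumption matters]
Let $p\ne p_*$. If $s\ge d/4$ and $p<p_*$, then $\eall\asymp\ebd$ by Theorems \ref{thm:all} and \ref{thm:lower}(a). Otherwise, $\eall/\ebd$ grows as a power of $n$ by Theorems \ref{thm:bd} and \ref{thm:lower}(b,c). Indeed, $\frac1p<\frac{s+d/(2p)}{2s+d}$ for $p>p_*$, and $\frac{3s}{4s+2d}<\frac{2s}{4s+d}$ for $s<d/4$.
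\end{remark}

\begin{remark}[Binary classifiers with Lipschitz curves]
Here $d=s=1$ and $p_*=5/2$. With or without Assumption \ref{as}, the rate is $n^{-2/5}$ for $p<5/2$ and $n^{-2/5}(\log n)^{1/5}$ for $p=5/2$. For $5/2<p<\infty$, it is $n^{-1/3-1/(6p)}$ with the assumption and $n^{-1/p}$ without it.
\end{remark}

\section{Conclusion}

We determined the difficulty of testing calibration in every $\ell_p$-ECE when the predictions have a bounded density. Sensitivity to rare large errors costs nothing in the rate until $p$ reaches $2+d/(2s)$. For $s\ge d/4$, the same value marks the point beyond which the law of the predictions matters. For arbitrary laws, it remains to treat $1<s<d/4$ with $p\le d/s$, and to find the remaining logarithmic factors at the transitions. Our constants are not optimized, and we have not evaluated the tests empirically.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}

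Let $U$ be the left side of \eqref{ktest}, and $V^2=\sum_{i\ne i'}G(Z_i,Z_{i'})^2$. Under calibration and given the predictions, the $R_i$ are independent and centered. The conditional second moment of $U$ is then at most $2V^2$, and Markov's inequality gives the level.

For the power, put $v=\E[r(Z)\varphi(Z)]$ and $\Sigma=\E[\varphi(Z)\varphi(Z)^\top]$. Then $S=\|v\|^2$, $F=\|\Sigma\|_F$ and $\E U=m(m-1)S$. The variance formula for U-statistics gives
\[
\Var U\le4m^3\,v^\top\Sigma v+2m^2F^2\le4m^3SF+2m^2F^2.
\]
Also $\E V^2\le m^2F^2$. If $mS\ge CF$ with $C$ large, both $\Var U$ and $\E V^2$ are as small as we wish relative to $(\E U)^2$. Chebyshev's and Markov's inequalities finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:bd}}\label{app:bd}

\paragraph{Overview of the proof.}
We first show that averaging over $\cB_j$ preserves the part of $r$ above $a_j$. The kernel test then controls the sum in \eqref{cake}, and the product test controls the integral.

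Up to its boundary, a bin of positive volume is a translate of $2^{-j}\{x\in[0,1]^d:\sum_ix_i\le b\}$ for some $b\in\{1,\dots,d\}$. Under Assumption \ref{as}, such bins have $\mu(B)\asymp1/N_j$, and we ignore the others. Let $\bar r_j$ be the function equal, on each $B\in\cB_j$, to the $\mu$-average of $r$ over $B$. The next lemma is a truncated $L^q$ version of the discretization lemma in \cite{tcal}.

\begin{lemma}\label{lem:avg}
Under Assumption \ref{as}, if $A$ is large enough, then for all $j\ge0$ and $q\ge1$,
\[
\int_{|r|>a_j}|r|^q\,d\mu\le C2^q\|\bar r_j\|_q^q.
\]
Moreover, $\|\bar r_j\|_\infty\ge\|r\|_\infty/2$ whenever $\|r\|_\infty>a_j$.
\end{lemma}

\begin{proof}
Norms on polynomials of bounded degree are equivalent, and the bins have finitely many convex shapes. Thus $\sup_{B'}\|\nabla Q\|\le C2^{i}\sup_{B'}|Q|$ for all $B'\in\cB_i$ and all $Q$ of degree at most $\lceil s\rceil-1$. We can therefore fix $j_0=j_0(d,s)$ so that such a $Q$ oscillates by at most $\frac1{16}\sup_{B'}|Q|$ on each bin of $\cB_{i+j_0}$ inside $B'$. Take $A\ge2^{j_0s}\max(1,16C_0)$. If $j<j_0$, then $a_j\ge1$ and there is nothing to prove.

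Otherwise, let $B'\in\cB_{j-j_0}$ have $M:=\sup_{B'}|r|>a_j$. By \eqref{taylor}, $|r-Q_{B'}|\le M/16$ on $B'$, so $\sup_{B'}|Q_{B'}|\le2M$. Hence $r$ oscillates by at most $M/4$ on each bin of $\cB_j$ inside $B'$. By continuity, one such bin $B$ of positive volume has a point with $|r|\ge3M/4$. Then $|\bar r_j|\ge M/2$ on $B$, and
\[
\int_{B'}|r|^q\,d\mu\le M^q\mu(B')\le CM^q\mu(B)\le C2^q\int_B|\bar r_j|^q\,d\mu.
\]
Summing over these $B'$ gives the first claim. Choosing $B'$ with the largest $M$ gives the second.
\end{proof}

\paragraph{Level.}
For the kernel test, use Lemma \ref{lem:kernel}. Under calibration and given the predictions, the sums $\sum_{i\in I_{B,l}}R_i$ are independent and centered, with variances at most $|I_{B,l}|$. So Markov's inequality, applied to the square of the statistic, gives the level of \eqref{ptest}. For $p=\infty$, use Hoeffding's inequality conditionally, and a union bound.

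\paragraph{Power for $p<\infty$.}
We have $a_{J_*}\asymp n^{-1/p_*}\lesssim\phi_n$. Let $M$ be a large constant. If $\|r\|_p\ge C\phi_n$ with $C$ large enough, then \eqref{cake} shows that
\[
\text{(i)}\ \ \sum_{j=j_1}^{J_*}a_j^ph_j\ge M\phi_n^p,\qquad\text{or}\qquad
\text{(ii)}\ \ p>p_*\ \text{ and }\int_{|r|>a_{j_*}}|r|^p\,d\mu\ge M\phi_n^p.
\]

\emph{Case (i).} For the kernel \eqref{Gbd}, Lemma \ref{lem:avg} with $q=2$ gives
\[
S=\sum_j2^{-js(p-2)}N_j\sum_{B\in\cB_j}\Big(\int_Br\,d\mu\Big)^2\gtrsim\sum_j2^{-js(p-2)}\|\bar r_j\|_2^2\gtrsim\sum_ja_j^ph_j\ge M\phi_n^p.
\]
The $j$-th coefficient in \eqref{Gbd} equals $c_jN_j^{1/2}$, where $c_j=2^{js(p_*-p)}$. The partitions are nested and $P(Z\sim_jZ')\lesssim1/N_j$, so
\[
F^2\lesssim\sum_{j,j'}c_jc_{j'}2^{-|j-j'|d/2}\lesssim\sum_{j=j_1}^{J_*}c_j^2.
\]
If $p<p_*$, this gives $F/n\lesssim c_{J_*}/n\asymp2^{-J_*sp}$. If $p=p_*$, it gives $F/n\lesssim\sqrt{\log n}/n$. If $p>p_*$, it gives $F/n\lesssim c_{j_*}/n\asymp2^{-j_*(sp+d/2)}$. In each case $F/n\lesssim\phi_n^p$, so Lemma \ref{lem:kernel} applies for large $M$.

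\emph{Case (ii).} Write $N=N_{j_*}$, $a=a_{j_*}$ and $m=\lfloor n/q\rfloor$. Then $m/N\asymp a^{-2}$ and $\phi_n^p\asymp a^pN^{-1/2}$. The $q$ vectors $(\sqrt{N/m}\sum_{i\in I_{B,l}}R_i)_B$ are i.i.d. Their mean $\theta$ and covariance $\Gamma$ satisfy
\[
\theta_B=\sqrt{mN}\int_Br\,d\mu,\qquad 0\preceq\Gamma\preceq N\operatorname{diag}(\mu(B))\preceq CI.
\]
Multiply both sides of \eqref{ptest} by $(N/m)^{q/2}$, and call the new left side $T$. The square of the new right side has mean $\alpha^{-1}\sum_B(N\mu(B))^q\lesssim N$. Since $q\ge p$ is even, Lemma \ref{lem:avg} gives
\[
\Theta:=\E T=\sum_B\theta_B^q\asymp Na^{-q}\|\bar r_{j_*}\|_q^q\gtrsim Na^{-p}\int_{|r|>a}|r|^p\,d\mu\gtrsim M\sqrt N.
\]
Next, $\E T^2=\sum_{B,B'}(\theta_B\theta_{B'}+\Gamma_{BB'})^q$. The entrywise $l$-th power of $\Gamma$ is a principal submatrix of $\Gamma^{\otimes l}$, so its operator norm is at most $C^l$. Therefore
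\[
\Var T=\sum_{l=1}^q\binom ql\sum_{B,B'}\theta_B^{q-l}(\Gamma_{BB'})^l\theta_{B'}^{q-l}\lesssim N+\sum_B\theta_B^{2q-2}\le N+\Theta^{2-2/q},
\]
where the last step uses $2q-2\ge q$. Thus $\Var T/\Theta^2\lesssim M^{-2}+M^{-2/q}$. For large $M$, Chebyshev's and Markov's inequalities give power $1-\beta$.

\paragraph{Power for $p=\infty$.}
Let $j=j_\infty$, so that $\phi_n\asymp a_j\asymp\sqrt{N_j\log n/n}$. If $\|r\|_\infty>Ma_j$ with $M\geq1$, Lemma \ref{lem:avg} gives a bin $B$ for which $\sum_{i:Z_i\in B}R_i$ has a mean of absolute value $\gtrsim M\sqrt{(n/N_j)\log n}$. Its variance and $\E n_B$ are both $\lesssim n/N_j$. The same two inequalities finish the proof. \qed

\subsection{Proof of Theorems \ref{thm:all} and \ref{thm:ad}}\label{app:all}

\paragraph{Overview of the proof.}
Peeling ensures that a group with $kD$ badly calibrated points contributes a signal of order $ka_j^2$, however many other points it has. Reweighting ensures that removing the diagonal costs little. A pigeonhole argument then finds a suitable $k$ whenever $h_j$ is large.

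The levels \eqref{lev1} sum to at most $\alpha$, and the levels \eqref{lev2} to at most $\alpha/2$. This proves both statements about the level. From now on, $g=\lceil s\rceil-1$ and $A\ge10D^{3/2}C_0$. For a given $j$, call an index $i$ \emph{large} if $|r(Z_i)|>a_j$.

\begin{lemma}\label{lem:layer}
Fix the predictions and an admissible $(g,j,t)$. Let $k=2^t$ and $x=\log(2/\alpha')$. Suppose that $m$ groups each contain at least $kD$ large indices, and that
\begin{equation}\label{need}
km\ge C\big\{a_j^{-2}(\sqrt{N_jx}+x)+N_j\big\}
\end{equation}
for a large enough constant $C$. Then $\xi_{g,j,t}(\alpha')$ has conditional power at least $1-\beta/2$.
\end{lemma}

\begin{proof}
We drop the subscript $j$. Let $y_i=w_ir(Z_i)$ and $S=\|\Pi y\|^2$. Note that $\Pi$ is block diagonal, with one block for each group.

\emph{Step 1: the signal.} Take a group with at least $kD$ large indices, and let $Q$ be the polynomial \eqref{taylor} of its bin. Just before any of the first $k$ layers is chosen, at most $(k-1)D$ indices have been removed. So a large index $i$ remains, and it has $|Q(Z_i)|\ge a/2$. By Cramer's rule and the maximality of the volume, $v_i$ is a linear combination of the vectors in the new layer with coefficients in $[-1,1]$. Since $Q(Z_i)$ is linear in $v_i$, the layer has an index where $|Q|\ge a/(2D)$.

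This yields $k$ such indices, and at least $k/2$ of them have weight one. On this group, the vector $(w_iQ(Z_i))_i$ thus has norm at least $\sqrt{k/8}\,a/D$. It lies in the range of $\Pi$, and its distance from the corresponding block of $y$ is at most $\sqrt{kD}\,\delta\le\sqrt k\,a/(10D)$. Hence that block of $\Pi y$ has norm at least $\sqrt k\,a/(4D)$. Summing over groups,
\begin{equation}\label{signal}
S\ge\frac{kma^2}{16D^2}.
\end{equation}

\emph{Step 2: the diagonal.} At most $2NkD$ indices are kept, so \eqref{taylor} gives $\|y-\Pi y\|^2\le2NkD\delta^2$. Since $\Pi_{ii}\le2D/k\le1/2$,
\begin{equation}\label{diag}
\sum_i\Pi_{ii}y_i^2\le\frac{2D}k\big(S+\|y-\Pi y\|^2\big)\le\frac S2+4D^2N\delta^2\le\frac S2+Na^2.
\end{equation}

\emph{Step 3: moments.} Let $\Pi^0$ be $\Pi$ with its diagonal set to zero. Then $\|\Pi^0\|_F^2\le\operatorname{rank}\Pi\le2DN$ and $\|\Pi^0\|_{\mathrm{op}}\le1$. The variables $w_iR_i$ are conditionally independent, with means $y_i$ and variances at most one. By \eqref{diag}, the conditional moments of $T=T_{g,j,t}$ satisfy
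\[
\E T=y^\top\Pi^0y\ge S/2-Na^2,\qquad \Var T\le4\|\Pi^0y\|^2+2\|\Pi^0\|_F^2\lesssim S+N.
\]
Here we used $\|\Pi^0y\|^2\le2S+2\sum_i\Pi_{ii}y_i^2$ and $a\le A$.

\emph{Step 4: the critical value.} The Hanson--Wright inequality \cite{rv} states that, for independent centered $\zeta_i\in[-1,1]$ and a matrix $H$ with zero diagonal,
\[
P\big(\zeta^\top H\zeta>C(\|H\|_F\sqrt x+\|H\|_{\mathrm{op}}x)\big)\le2e^{-x},
\]
with a universal $C$. So the critical value is $\lesssim\sqrt{Nx}+x$. By \eqref{need} and \eqref{signal}, $S$ is at least a large multiple of $\sqrt{Nx}+x+Na^2$, where $x\ge\log2$. Then $\E T\ge S/4$, the critical value is below $S/8$, and $\Var T\le\beta S^2/128$. Chebyshev's inequality completes the proof.
\end{proof}

We treat the two theorems together. For $\xi_n^{\mathrm{all}}$, set $\tau_j=1$ and $\bar n=n$. For $\xi_n^{\mathrm{ad}}$, set $\tau_j=\log(3+j)$ and $\bar n=n/\sqrt{\log\log n}$. Let $u_j=2^{js\bar p}$, so that
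\[
a_j^{-2}\sqrt{N_j}\le u_j,\qquad N_j\le u_j.
\]
Let $J$ be the largest integer with $u_J\le\bar n$, and let $\omega_j=1+\min(j,J-j)$. We claim that, for a large enough constant $M$, the power is at least $1-\beta$ whenever
\begin{equation}\label{claim}
nh_j\ge2H,\qquad H:=M\omega_j^2u_j\sqrt{\tau_j},\qquad\text{for some }0\le j\le J.
\end{equation}
In the proof of this claim, constants do not depend on $M\ge32D^2$.

\paragraph{Choosing the number of layers.}
Condition \eqref{claim} implies $MN_j\le H\le n$. For large $M$, Chebyshev's inequality shows that there are at least $H$ large indices with probability at least $1-\beta/2$. Fix predictions for which this holds.

For a group $I$, let $c_I$ be the minimum of $H$ and its number of large indices. Then $\sum_Ic_I\ge H$. Discard the groups with $c_I<H/(4N_j)$, which contribute at most $H/2$. For each other group, let $k_I$ be the largest power of two with $k_ID\le c_I$. Then $\sum_Ik_I\ge H/(4D)$, and
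\begin{equation}\label{range}
4D\le\frac H{8DN_j}\le k_I\le\min\Big(H,\frac{2n}{N_j}\Big).
\end{equation}
Thus the $k_I$ take at most $1+\log_2(16D\min(N_j,n/H))$ values. This number is $\lesssim\omega_j$. Indeed, if $j\le J/2$, then $\log N_j\lesssim\omega_j$. If $j>J/2$, then $n/\bar n\lesssim\sqrt{\tau_j}$, so $n/H\lesssim2^{(J-j)s\bar p}$. Consequently, some value $k=2^t$ is shared by $m$ groups, where
\begin{equation}\label{have}
km\gtrsim H/\omega_j=M\omega_ju_j\sqrt{\tau_j}.
\end{equation}
The triple $(g,j,t)$ is admissible by \eqref{range}, and it depends only on the predictions and on $P$.

\paragraph{The cost of multiplicity.}
We have $t\le\log_2H\lesssim\log M+j$. So the level \eqref{lev1}, or half of it, has $x\lesssim\log(3+j)\log M$. For $\xi_n^{\mathrm{all}}$ and $j>J/2$, we use \eqref{lev2} instead. There \eqref{range} gives $|t-t_j|\lesssim1+\log(n/H)\lesssim\omega_j$, so $x\lesssim\omega_j$. In all cases, the combined test includes $\xi_{g,j,t}(\alpha')$ with $x\lesssim\omega_j\tau_j\log M$. As $\tau_j\le2N_j$, the right side of \eqref{need} is then
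\[
\lesssim\omega_ju_j\sqrt{\tau_j}\,\log M.
\]
For large $M$, \eqref{have} therefore implies \eqref{need}. Lemma \ref{lem:layer} proves the claim.

\paragraph{Summing over scales.}
If the power is below $1-\beta$, then \eqref{claim} fails for every $j\le J$. By \eqref{cake},
\[
\|r\|_p^p\lesssim\bar n^{-p/\bar p}+\frac1n\sum_{j=0}^J\omega_j^2\sqrt{\tau_j}\,2^{js(\bar p-p)}.
\]
For $p<\bar p$, use $\omega_j\le1+J-j$ and $\sqrt{\tau_j}\lesssim n/\bar n$. The right side is then $\lesssim\bar n^{-p/\bar p}$. For $p>\bar p$, use $\omega_j\le1+j$. The sum is then bounded, and the right side is $\lesssim1/n$. For $p=\bar p$ and $\tau_j=1$, it is $\lesssim(\log n)^3/n$. Both theorems follow. \qed

\subsection{Proof of Theorem \ref{thm:rough}}\label{app:rough}

We apply Lemma \ref{lem:kernel} conditionally on $Z_1,\dots,Z_m$, with $\beta/2$ in place of $\beta$. This gives the level. For the power, we bound the random quantities $F$ and $S$ of the kernel \eqref{Gro}. Define
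\[
\Phi^2=\sum_{j,j'\le J}\lambda_j\lambda_{j'}(N_{j\wedge j'}\wedge n),\qquad
M_1=\sum_{j\le J}\frac{a_j^{2p-2}N_j}{\lambda_j},\qquad
M_2=\max_{j\le J}\frac{a_j^{p-2}}{\lambda_j}.
\]

\paragraph{The noise.}
Since $\hat n_B$ is binomial, $\E(1+\hat n_B)^{-1}\le1/(m\mu(B))$ and $\E(1+\hat n_B)^{-2}\le2/(m\mu(B))^2$. Let $j\le j'$. For $B'\in\cB_{j'}$, let $B\in\cB_j$ be the bin containing it. The coefficient of $\lambda_j\lambda_{j'}$ in the double sum for $\E F^2$ is
\[
\sum_{B'\in\cB_{j'}}\mu(B')^2\,\E\frac1{(1+\hat n_B)(1+\hat n_{B'})}\le\min\Big(\frac1m,\frac{2N_j}{m^2}\Big).
\]
The first bound drops the factor $1+\hat n_B$, and the second uses the Cauchy--Schwarz inequality. Hence $\E F^2\le2\Phi^2/m^2$.

\paragraph{The signal.}
Let $\mathcal A_j$ be the set of bins in $\cB_j$ that meet $\{|r|>a_j\}$, and put
\[
\Xi=\sum_{j\le J}\sum_{B\in\mathcal A_j}a_j^p\mu(B)\ge\sum_{j\le J}a_j^ph_j.
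\]
Since $s\le1$, the polynomials in \eqref{taylor} are constants. For $A\ge4C_0$, the function $r$ therefore has constant sign and $|r|\ge a_j/2$ on each $B\in\mathcal A_j$. By the Cauchy--Schwarz inequality, if $\Xi>0$,
\[
S\ge\frac14\sum_{j\le J}\sum_{B\in\mathcal A_j}\frac{\lambda_ja_j^2\mu(B)^2}{1+\hat n_B}\ge\frac{\Xi^2}{4V},\qquad
V:=\sum_{j\le J}\sum_{B\in\mathcal A_j}\frac{a_j^{2p-2}(1+\hat n_B)}{\lambda_j}.
\]
Moreover, $\E V\le M_1+nM_2\Xi$. By Markov's inequality, with probability at least $1-\beta/2$,
\[
mF\lesssim\Phi\qquad\text{and}\qquad m^2S\gtrsim\min(n^2\Xi^2/M_1,\ n\Xi/M_2).
\]
So the power is at least $1-\beta$ if $n\Xi\ge C(\sqrt{\Phi M_1}+\Phi M_2)$. If the power is smaller, \eqref{cake} gives
\begin{equation}\label{rough}
\|r\|_p^p\lesssim a_J^p+\big(\sqrt{\Phi M_1}+\Phi M_2\big)/n.
\end{equation}

\paragraph{Case (a).}
Let
\[
b_j=\lambda_j\sqrt{N_j\wedge n}=\min\big(2^{js(p_2-p)},\ n^{1/4}2^{js(p_1-p)}\big).
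\]
Then $\Phi\le\sum_jb_j$, $M_1\asymp\sum_jb_j$ and $M_2\lesssim\max_j2^{j(s-d/4)}\le1$. The last term of \eqref{rough} is thus $\lesssim\sum_jb_j/n$. The sequence $b_j$ is geometric on each side of the scale where $N_j\asymp n$, and
\[
\max_{j\le J}\frac{b_j}n\asymp\begin{cases}
2^{-Jsp},&p\le p_1,\\
n^{-(p-1)s/d-1/4},&p_1\le p\le p_2,\\
n^{-1},&p\ge p_2.
\end{cases}
\]
This is of order $n^{-p\gamma}$. If $p\notin\{p_1,p_2\}$, neither ratio is one, so the sum is of the order of its largest term. Otherwise we lose at most a factor $J+1\lesssim\log n$. Finally, $a_J\lesssim n^{-\gamma}$.

\paragraph{Case (b).}
Here $\Phi^2\le\sum_{j,j'}2^{-|j-j'|d/2}\lesssim\log n$, $M_1\asymp\sum_j2^{j(d/2-2s)}\lesssim1$, $M_2\asymp1$ and $a_J^p\asymp1/n$. So \eqref{rough} is $\lesssim\sqrt{\log n}/n=\phi_n^p$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Overview of the proof.}
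Put $\eta_0=(1-\alpha-\beta)/2$. We construct a random calibrated distribution, and a random distribution that lies in the alternative with probability tending to one. Suppose that the two mixture laws of the sample are within $\eta_0+o(1)$ in total variation. Then a level $\alpha$ test has average power at most $\alpha+\eta_0+o(1)$, so it cannot have power $1-\beta$ on the whole alternative. We bound total variation by the square root of the $\chi^2$-divergence. Our bumps are orthogonal across scales, which lets us superimpose them at $p=p_*$.

\paragraph{The bumps.}
Let $\Omega=[\frac1{2K},\frac1K]^d$. On $\Omega$, the class probabilities $z_1$ and $z_K$ are at least $1/(2K)$, and $\sigma(z)=(1/z_1+1/z_K)^{-1/2}$ is smooth and positive. For $r$ supported in $\Omega$ with $|r|\le1/(2K)$, define $P_{\mu,r}$ by $Z\sim\mu$ and $\E[Y\mid Z]=Z+r(Z)(e_1-e_K)$, where $e_k$ is the $k$-th unit vector. Its $\ell_p$-ECE is at least $\|r\|_p$. A direct computation gives
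\begin{equation}\label{inner}
\int\frac{dP_{\mu,r}}{dP_{\mu,0}}\,\frac{dP_{\mu,r'}}{dP_{\mu,0}}\,dP_{\mu,0}=1+\int\frac{rr'}{\sigma^2}\,d\mu.
\end{equation}

By \cite{daub}, there is a function $\psi$ with $\lceil s\rceil$ continuous derivatives, supported in $[0,b]$ for an integer $b$, such that the functions $2^{j/2}\psi(2^j\cdot-k)$, $j,k\in\mathbb Z$, are orthonormal. Let $\cE_j$ be the family of cubes $E=2^{-j}(\mathbf k+[0,b)^d)\subseteq\Omega$ with $\mathbf k\in b\mathbb Z^d$. They are disjoint, and $|\cE_j|\asymp N_j$ for large $j$. For a small constant $\rho>0$, put
\[
f_E(z)=\rho\,2^{-js}\sigma(z)\prod_{i=1}^d\psi(2^jz_i-k_i).
\]
These functions are orthogonal in $L^2(\sigma^{-2}\nu)$, with squared norms $v_j=d!\,\rho^22^{-j(2s+d)}$. Their derivatives of order $l\le\lceil s\rceil$ are bounded by $C\rho2^{j(l-s)}$, so their $s$-H\"older constants are at most $C\rho$.

Consider $r=\sum_E\eta_Ef_E$ with $\eta_E\in\{0,\pm1\}$, and call $E$ \emph{active} if $\eta_E\ne0$. For small $\rho$, we always have $|r|\le C\rho\sum_j2^{-js}\le1/(2K)$. If no point lies in more than $M$ active cubes, then the H\"older constant of $r$ is at most $2MC\rho$. For fixed $M$ and small $\rho$, this is at most $L$.

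\paragraph{Part (a).}
Take $\mu=\nu$, the null $P_{\nu,0}$, and a set of scales $\mathcal J$. For $j\in\mathcal J$, make the cubes of $\cE_j$ active independently with probability $\pi_j$, and give them independent uniform signs. If $\eta'$ is an independent copy of $\eta$, then \eqref{inner} gives
\begin{equation}\label{chi}
1+\chi^2=\E\Big(1+\sum_{j\in\mathcal J}v_j\sum_{E\in\cE_j}\eta_E\eta'_E\Big)^n\le\exp\Big(\sum_{j\in\mathcal J}|\cE_j|\pi_j^2\big(\cosh(nv_j)-1\big)\Big).
\end{equation}
For $p\ne p_*$, we use a single scale.
\begin{itemize}
\item If $p<p_*$, take $j=J_*$ and $\pi_j=1$. Then $nv_j\lesssim\rho^2N_j^{-1/2}$, and the exponent in \eqref{chi} is $\lesssim\rho^4$.
\item If $p_*<p<\infty$, take $j=j_*$ and $\pi_j=N_j^{-1/2}$. Then $nv_j\lesssim\rho^2$, and the exponent is $\lesssim\rho^4$.
\item If $p=\infty$, take $j=j_\infty$ and $\pi_j=N_j^{-3/4}$. The exponent is at most $N_j^{-1/2}n^{C\rho^2}$, which tends to zero for small $\rho$.
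\end{itemize}
In each case $N_j\pi_j\to\infty$. So, with $\rho$ fixed, $\|r\|_p\gtrsim2^{-js}\pi_j^{1/p}\asymp\phi_n$ with probability tending to one.

For $p=p_*$, take
\[
\mathcal J=\{j:\ j_*\le j\le(j_*+J_*)/2\},\qquad \pi_j=\frac{2^{j(2s+d/2)}}{n\sqrt{\log n}}.
\]
Then $|\mathcal J|\asymp\log n$. There is $c>0$ such that $\pi_j\le n^{-c}$ and $|\cE_j|\pi_j\ge n^c$ for all $j\in\mathcal J$. Since $nv_j\lesssim\rho^2$, each term of the exponent in \eqref{chi} is $\lesssim N_j\pi_j^2n^2v_j^2\lesssim\rho^4/\log n$. The exponent is again $\lesssim\rho^4$.

It remains to check smoothness and separation. The set of cubes containing a point depends only on its dyadic cell at scale $J_*$, and there are at most $n^2$ such cells. The probability that some point lies in $M=\lceil3/c\rceil$ active cubes is thus at most $n^2(|\mathcal J|n^{-c})^M\to0$. So $r$ is $s$-H\"older with probability tending to one.

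Next, let $f=\sum_E|\eta_E||f_E|^p$. By Chebyshev's inequality and a union bound, with probability tending to one, every scale has at least half of its expected number of active cubes. Then
\[
\int f\,d\nu\gtrsim\E\int f\,d\nu\asymp\sum_{j\in\mathcal J}\pi_j2^{-jsp_*}\asymp\frac{\sqrt{\log n}}n.
\]
We have $|r|^p=f$ outside the set covered by two or more active cubes. By independence, the integral of $f$ over that set has mean at most $|\mathcal J|n^{-c}\,\E\int f\,d\nu$. Markov's inequality now gives $\|r\|_p^p\gtrsim\phi_n^p$ with probability tending to one.

\paragraph{Part (b).}
The bound $\phi_n$ follows from part (a). Let $\nu_E$ denote the uniform law on $E$. Fix one cube $E$, independently of $n$, and take $r=f_E$. Let $\mu$ be a mixture of $\nu_E$, with weight $\eta_0/n$, and the uniform law on $\Delta\setminus E$. Samples from $P_{\mu,r}$ and $P_{\mu,0}$ can be coupled to agree unless some $Z_i$ lies in $E$. This has probability at most $\eta_0$, while $\|r\|_p\gtrsim n^{-1/p}$.

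\paragraph{Part (c).}
Fix $j$ with $N:=|\cE_j|\ge2n$, and set
\[
a=2^{-js},\qquad h=\min\Big(1,\frac{\sqrt N}{an^{3/4}}\Big),\qquad \pi=\frac nN,\qquad t=\frac{nh}N.
\]
Independently, declare each $E\in\cE_j$ \emph{heavy} with probability $\pi$, and \emph{light} otherwise. Let $u_E=2$ for heavy cubes and $u_E=t$ for light ones. Put $W=\sum_Eu_E$ and $\mu=W^{-1}\sum_Eu_E\nu_E$. The null is $P_{\mu,0}$. The alternative is $P_{\mu,r}$, where exactly the light cubes are active, with independent uniform signs.

With probability tending to one, the number of heavy cubes lies in $[3n/4,5n/4]$. Then $3n/2\le W\le7n/2$, the light cubes have total mass at least $h/10$, and
\begin{equation}\label{sep}
\|r\|_p\gtrsim ah^{1/p}.
\end{equation}
Suppose that we observe a Poisson process with intensity $WP_{\mu,r}$, or $WP_{\mu,0}$ under the null. It has at least $n$ points with probability tending to one, and $n$ of them chosen at random form an i.i.d.\ sample. So it suffices to compare the two Poisson mixtures. Under each, the restrictions to different cubes are independent.

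Consider one cube $E$, and let $v=\int f_E^2\sigma^{-2}d\nu_E\le\rho^2a^2\le1$. Given that $E$ is light and holds $k$ points, let $L_k$ be their likelihood ratio, averaged over the sign. By \eqref{inner}, its null variance is $\frac12\{(1+v)^k+(1-v)^k\}-1$. This is zero for $k\le1$, and at most $2^kv^2$ otherwise. Relative to $P_{\nu_E,0}^{\otimes k}$, the two mixture densities differ by $(1-\pi)e^{-t}t^k(L_k-1)/k!$, and the null density is at least $\pi e^{-2}2^k/k!$. The $\chi^2$-divergence on $E$ is therefore at most
\[
\sum_{k\ge2}\frac{(t^k/k!)^2\,2^kv^2}{\pi e^{-2}2^k/k!}\le\frac{e^2v^2t^4}\pi.
\]
Multiplying over the $N$ cubes,
\[
1+\chi^2\le\exp\big(e^2\rho^4a^4n^3h^4/N^2\big)\le\exp(e^2\rho^4).
\]
So \eqref{sep} is a lower bound on $\eall$ for small $\rho$.

We use this twice. First, take $2^j\asymp n^{3/(4s+2d)}$. Then $N/n\to\infty$ since $s<d/4$, and $h\asymp1$. This gives the first exponent in $\gamma$. Second, take the smallest $j$ with $N\ge2n$. Then $a\asymp n^{-s/d}$ and $h\asymp n^{s/d-1/4}$, which gives the second exponent. The third is part (b).

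\paragraph{Part (d).}
We follow the argument of \cite{spok}. Choose $\psi$ with $\lceil s_2\rceil$ continuous derivatives, so that the bounds on the bumps are uniform over $s\in[s_1,s_2]$. Let $\bar n=n/\sqrt{\log\log n}$, and define $s(j)$ by $2^{j(2s(j)+d/2)}=\bar n$. The number of $j$ with $s(j)\in[s_1,s_2]$ is of order $\log n$. Draw one of them uniformly, and use the single-scale prior of part (a) with $s=s(j)$ and $\pi_j=1$. Then $\|r\|_p\gtrsim2^{-js}=\bar n^{-2s/(4s+d)}$.

By orthogonality, two independent draws with different scales contribute exactly one to the second moment of the likelihood ratio. Since $nv_j=d!\,\rho^2\sqrt{(\log\log n)/N_j}\to0$, two draws with the same scale contribute at most $\exp(C\rho^4\log\log n)$, by \eqref{chi}. Hence $\chi^2\lesssim(\log n)^{C\rho^4-1}$, which tends to zero for small $\rho$. \qed

\begin{thebibliography}{99}\small

\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

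\bibitem{vece} E. Berta, S. Braun, F. Bach, M. I. Jordan, and D. Holzm\"uller. V-ECE: Estimating general expected calibration errors. arXiv:2602.24230, 2026.

\bibitem{cdvv} S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.

\bibitem{rank} A. Chatterjee and R. F. Barber. A ranking approach for measuring calibration. arXiv:2609.13100, 2026.

\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015. arXiv:1408.5099.

\bibitem{daub} I. Daubechies. Orthonormal bases of compactly supported wavelets. \emph{Communications on Pure and Applied Mathematics}, 41(7):909--996, 1988.

\bibitem{dk} I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.

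\bibitem{hu} L. Hu, A. Jambulapati, K. Tian, and C. Yang. Testing calibration in nearly-linear time. In \emph{NeurIPS}, 2024.

\bibitem{ingster} Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory of Probability and its Applications}, 31(2):333--337, 1987.

\bibitem{is} Yu. I. Ingster and I. A. Suslina. Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies. \emph{ESAIM: Probability and Statistics}, 4:53--135, 2000.

\bibitem{kipnis} A. Kipnis. Why constants matter in distribution testing: From uniformity to calibration. arXiv:2607.08378, 2026.

\bibitem{tcal} D. Lee, X. Huang, H. Hassani, and E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. \emph{Journal of Machine Learning Research}, 24(335):1--72, 2023.

\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

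\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9, 2013.

\bibitem{spok} V. G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics}, 24(6):2477--2498, 1996.

\bibitem{sun} Y. Sun, P. Chaudhari, I. J. Barnett, and E. Dobriban. A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998, 2024.

\end{thebibliography}
\end{document}
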